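\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\approx}
\newcommand{\B}{\not\approx}
\newcommand{\nf}{{\downarrow}}
\newcommand{\NG}{\mathit{NG}}
\newcommand{\Gr}{\mathit{Gr}_G(\mathit{NG})}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\CSU}{\mathit{CSU}_G}

\title{A Short Completeness Proof for Dynamic E-unification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inference system Sup($G$) of Han and Lynch combines Superposition modulo a set $G$ of ground (dis)equations with Instantiation in the style of SMT solvers. Their completeness theorem says that if $G$ is satisfiable and the non-ground (dis)equations are saturated, then $G$ extends to a model of those whose guards hold in $G$. We give a short proof, for the same rules and the same model. We make explicit two conditions that the original proof also uses and that cannot be dropped: the terms congruent to subterms of $G$ form an initial segment of the ordering, and subsumption excuses only Superposition inferences. The proof rests on the fact that the rewrite rules of the model act directly on the congruence classes of $G$. Equations and disequations are then handled by one argument, in which each inference rule appears once.
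\end{abstract}

\section{Introduction}

An SMT solver working modulo quantified axioms proposes a set $G$ of ground literals and then instantiates the axioms by matching them against the terms of $G$~\cite{MB}. If the instances produce a conflict, it proposes another $G$. If they produce none, it usually cannot conclude that the problem is satisfiable, since most instances have never been examined.

Han and Lynch~\cite{HL} address this for axioms that are equations or disequations. Their system Sup($G$) divides the work in two. Call a ground term a \emph{theory term} if it is congruent modulo $G$ to a subterm of $G$. Instantiation takes care of equations between theory terms, and Superposition modulo $G$ takes care of rewriting at all other terms.

\begin{example}
Take the axiom $car(cons(X,Y)) \A X$ and $G=\{cons(a,b)\A c\}$. Modulo $G$ the axiom has the instance $car(c)\A a$. Since $car(c)$ is not a theory term, a model is free to rewrite it to $a$. If $car(c)\B d$ is added to $G$, then $car(c)$ becomes a theory term, and Instantiation passes the instance to the ground solver.
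\end{example}

Their main theorem~\cite[Theorem~8]{HL} states that, after saturation, a certain extension $M$ of $G$ satisfies $G$ and all ground instances of the clauses whose guards hold in $G$. The proof follows the model construction method of Bachmair and Ganzinger~\cite{BG}. It is preceded by four lemmas on congruence classes and seven theorems on an ordering $<_G$, and it divides into nine cases.

We keep the model and the use of a minimal counterexample, and simplify what lies between them. The starting point is that a $G$-proof can never rewrite at or above a non-theory subterm, so it treats that subterm and its context independently (Lemma~\ref{lem:context}). The rules of $M$ have non-theory left sides. A step by such a rule can therefore be moved, at the same position and with the same result, to any congruent term. This one fact does three jobs.
\begin{itemize}
\item Moving a step to the least term of its class shows that it is decreasing, by ordinary monotonicity.
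\item Moving two steps there shows that they commute. Thus an equality in $M$ has a rewrite proof, which the argument in~\cite{HL} uses without proof.
\item Moving a step to an instance of a clause gives the position of the Superposition inference.
\end{itemize}
No subterm property for $<_G$ is needed, and the disequations of $G$ are verified without using saturation. The remaining literals need one argument: the larger side of a minimal counterexample is reducible, and reducing it gives a smaller counterexample.

Two conditions are used in the proof in~\cite{HL} but are missing from its statement: theory terms are smaller than all other terms modulo $G$, and Instantiation and Equality Resolution are carried out even though their premises subsume their conclusions. We state both, and Examples~\ref{ex:order} and~\ref{ex:subsume} show that the theorem is false without them. The only result we cite without proof is Newman's Lemma.

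Section~\ref{sec:prelim} contains the lemma on congruence classes, and Section~\ref{sec:order} the one property of the ordering that needs a proof. Section~\ref{sec:sup} recalls the inference system and proves the theorem. Earlier work is discussed in Section~\ref{sec:related}.

\section{Preliminaries}\label{sec:prelim}

Our notation for terms and rewriting is that of~\cite{BN}. The signature contains a constant, and capital letters $X,Y$ denote variables. We write $w|_p$ for the subterm of $w$ at position $p$, and $w[r]_p$ for the result of replacing it by $r$. A \emph{literal} $u\bowtie v$ is an equation $u\A v$ or a disequation $u\B v$; its two sides are unordered. We use Newman's Lemma~\cite{Newman,BN} in this form: if a relation is terminating and locally confluent, then any two elements joined by a sequence of forward and backward steps have a common reduct.

Fix a satisfiable set $G$ of ground literals, and let $=_G$ be the congruence generated by its equations. Let $\Sub(G)$ be the set of subterms of sides of literals in $G$. The set of \emph{theory terms}, written $\Sub_G(G)$ in~\cite{HL}, is
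\[
T=\{\,t \mid t \text{ is ground and } t=_G s \text{ for some } s\in \Sub(G)\,\}.
\]

A non-theory subterm keeps both its position and its context throughout a congruence class.

\begin{lemma}\label{lem:context}
Let $w=_G w'$ be ground terms with $w|_p\notin T$. Then $p$ is a position of $w'$, we have $w'|_p=_G w|_p$, and $w'[r]_p=_G w[r]_p$ for every ground term $r$.
\end{lemma}

\begin{proof}
The conclusion implies $w'|_p\notin T$, so by induction we may assume that $w'$ comes from $w$ by applying one equation of $G$, at a position $q$. If $q$ were at or above $p$, then $w|_p$ would lie in $\Sub(G)$. If $q$ is strictly below $p$, then $w'|_p=_G w|_p$ and $w'[r]_p=w[r]_p$. If $q$ is parallel to $p$, then $w'|_p=w|_p$, and the same step turns $w[r]_p$ into $w'[r]_p$.
\end{proof}

\section{The Ordering \texorpdfstring{$<_G$}{<G}}\label{sec:order}

Let $<$ be a reduction ordering that is total on ground terms. As usual, a ground term is then larger than its proper subterms. Write $t\nf$ for the least term in the $G$-class of a ground term $t$, and call $t$ \emph{normal} if $t=t\nf$. This is the normal form of $t$ in any convergent presentation of $=_G$ oriented by $<$. By monotonicity, subterms of normal terms are normal.

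\begin{definition}
For ground terms, $s<_G t$ means $s\nf<t\nf$. For a ground literal $K$, let $K\nf$ be the result of normalizing both sides. Two equations, or two disequations, are compared by applying the multiset extension of $<$ to their normalized sides. Every equation is smaller than every disequation. For non-ground terms, $s\ge_G t$ means that $s\theta\ge_G t\theta$ for all ground $\theta$.
\end{definition}

So $<_G$ is a well-order on $G$-classes of ground terms, and on ground literals taken modulo $G$. Decreasing a side of a literal decreases the literal. The ordering is not monotonic, but replacing a non-theory subterm by a smaller term does cause a decrease.

\begin{lemma}\label{lem:descent}
If $w$ and $r$ are ground, $w|_p\notin T$ and $w|_p>_G r$, then $w>_G w[r]_p$.
\end{lemma}

\begin{proof}
We may assume that $r$ is normal and, by Lemma~\ref{lem:context}, that $w$ is normal. Then $w|_p$ is normal, so $w|_p>r$ and $w>w[r]_p\ge (w[r]_p)\nf$.
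\end{proof}

The completeness theorem needs the theory terms to come first:
\begin{equation}\label{eq:init}
\text{if } u\in T \text{ and } u>_G v, \text{ then } v\in T. \tag{I}
\end{equation}
This is the implication used in Case~1.1 of the proof in~\cite{HL}. For finite $G$ it holds if each class in $T$ is named by a constant and $<$ is a lexicographic path ordering with these constants lowest in the precedence.

\section{The Sup(\texorpdfstring{$G$}{G}) Inference System}\label{sec:sup}

The system works with a set $G_C$ of ground clauses and a set $\NG$ of clauses $\neg\Gamma\lor L$. Here $L$ is \emph{the literal} of the clause, and the \emph{guard} $\Gamma$ is a finite conjunction of ground equations. A clause is \emph{active} if $G\models\Gamma$. The satisfiable set $G$ is a \emph{model of $G_C$} if it entails every clause of $G_C$.

An \emph{instance of $\NG$} is a ground instance $L\theta$ of the literal of an active clause of $\NG$. We put
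\[
\Gr=\{\,K\nf \mid K \text{ is an instance of } \NG\,\}.
\]

\subsection{The Sup(\texorpdfstring{$G$}{G}) Inference Rules}

The three required rules of~\cite{HL} are given below. Premises are active clauses of $\NG$, renamed apart. The set $\CSU(s,s')$ is a complete set of unifiers modulo $G$, introducing only fresh variables. Thus, if $\theta$ is ground and $s\theta=_G s'\theta$, there are $\sigma\in\CSU(s,s')$ and a ground $\tau$ with $X\sigma\tau=_G X\theta$ for all variables $X$ of the premises.

\medskip\noindent\textbf{Instantiation.}
\[
\frac{\neg\Gamma\lor s\A t}{\neg\Gamma\lor (s\A t)\sigma}
\]
where $s\sigma\in T$ unless $t\ge s$, and $t\sigma\in T$ unless $s\ge t$.

\medskip\noindent\textbf{Superposition.}
\[
\frac{\neg\Gamma_1\lor s\A t\qquad \neg\Gamma_2\lor u[s']\bowtie v}
{\neg\Delta\lor\neg\Gamma_1\lor\neg\Gamma_2\lor (u[t]\bowtie v)\sigma}
\]
where $s'$ is not a variable, $\sigma\in\CSU(s,s')$, $s\sigma\notin T$, $t\ngeq_G s$ and $v\ngeq_G u[s']$.

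\medskip\noindent\textbf{Equality Resolution.}
\[
\frac{\neg\Gamma\lor u\B v}{\neg\Delta\lor\neg\Gamma\lor (u\B v)\sigma}
\]
where $\sigma\in\CSU(u,v)$.

\medskip
In the last two rules, $\Delta$ is a finite set of equations of $G$ that proves the two unified terms equal.\footnote{For Superposition, \cite{HL} prints $\Delta\models s\sigma=t\sigma$, where $s\sigma=s'\sigma$ is meant.} Hence every conclusion is active. The optional rules, Simplification and Subsumption, enter only through the next definition.

\begin{definition}\label{def:sat}
An active clause $\neg\Gamma\lor L$ is \emph{redundant} if each ground instance $K$ of $L$ follows from $G$ and the instances of $\NG$ that are smaller than $K$. It is \emph{subsumed} if $\NG$ has a clause $\neg\Gamma'\lor L'$ with $\Gamma'\subseteq\Gamma$ and $L'\rho=L$ for some $\rho$. The set $\NG$ is \emph{saturated} if every conclusion of Superposition is redundant or subsumed, and every conclusion of the other two rules is redundant.
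\end{definition}

We allow $G$ as a premise in redundancy, which only makes saturation easier to achieve. In particular, if $G$ is a model of $G_C$, then a conclusion that has been put into $G_C$ is redundant. This is how the proof in~\cite{HL} treats Instantiation and Equality Resolution. The wording of saturation given there would also accept a subsumed conclusion for these two rules, but that cannot be intended.

\begin{example}\label{ex:subsume}
A conclusion of Instantiation or Equality Resolution is always subsumed by its premise. If this sufficed, then $\NG=\{f(X)\A a\}$ would be saturated for $G=\{f(b)\B a\}$, and $\NG=\{X\B X\}$ would be saturated for $G=\emptyset$. In both cases $\NG\cup G$ is unsatisfiable.
\end{example}

\subsection{Completeness of Sup(\texorpdfstring{$G$}{G})}

We first recall the model of~\cite{HL}, in which the rewrite system $R$ is called $M_G^\infty$.

\begin{definition}
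Go through the equations of $\Gr$ in increasing order. An equation $l\A r$ with $l>r$ \emph{produces} the rule $l\to r$ if $l\notin T$ and no subterm of $l$ is the left side of a rule produced earlier. Let $R$ be the set of produced rules, and let $M=G\cup R$. We identify $M$ with the algebra of ground terms modulo the congruence $=_M$ generated by its equations. ``True'' and ``false'' refer to this algebra.
\end{definition}

Only three properties of $R$ will be used.
\begin{enumerate}
\item[(R1)] If $l\to r$ is in $R$, then $l\A r$ is in $\Gr$, $l>r$ and $l\notin T$.
\item[(R2)] The left side of a rule is not a subterm of the left side of another rule.
\item[(R3)] If $l\A r$ is in $\Gr$, $l>r$ and $l\notin T$, then some subterm of $l$ is the left side of a rule.
\end{enumerate}
Properties (R1) and (R3) are immediate. For (R2), the left side of the later rule does not contain that of the earlier rule, by construction. It is also at least as large, so it is not a proper subterm of it either.

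\begin{definition}
For ground terms, write $w\Rightarrow w'$ if there are a position $p$ and a rule $l\to r$ in $R$ with $w|_p=_G l$ and $w'=_G w[r]_p$. In that case $w$ is \emph{reducible}.
\end{definition}

By (R1) and Lemma~\ref{lem:context}, a step from $w$ is also a step from every term congruent to $w$, with the same position, rule and result. So $\Rightarrow$ \emph{is a relation on $G$-classes}. By (R1) and Lemma~\ref{lem:descent}, each step strictly decreases $<_G$.

An irreducible term is least in its $M$-class, and therefore $M$ does not merge classes of theory terms.

\begin{lemma}\label{lem:least}
Let $u=_M v$.
\begin{enumerate}
\item[(a)] If $u>_G v$, then $u$ is reducible.
\item[(b)] If $u,v\in T$, then $u=_G v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider two steps from one class, taken from its normal term $w$, with rules $l\to r$ at $p$ and $l'\to r'$ at $q$. Congruent normal terms are identical, so $w|_p=l$ and $w|_q=l'$. By (R2), either the steps coincide or $p$ and $q$ are parallel, and in the second case both results reduce to $w[r]_p[r']_q$. Thus $\Rightarrow$ is locally confluent on classes, and it terminates because it is decreasing. Applying an equation of $M$ either preserves the class or is a forward or backward step of $\Rightarrow$. By Newman's Lemma, the classes of $u$ and $v$ have a common reduct $z$. Since $z\le_G v<_G u$, the term $u$ is reducible.

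(b) A term of $\Sub(G)$ has all its subterms in $T$, so it is irreducible by (R1). Hence every class in $T$ is irreducible, and (a) excludes both $u>_G v$ and $v>_G u$.
\end{proof}

\begin{theorem}[{\cite[Theorem~8]{HL}}]\label{thm:main}
Assume \eqref{eq:init}. If $G$ is a model of $G_C$ and $\NG$ is saturated in the sense of Definition~\ref{def:sat}, then $M\models \Gr\cup G$.
\end{theorem}

\begin{proof}
The equations of $G$ are true. The sides of a disequation of $G$ lie in $T$, and they are not congruent because $G$ is satisfiable. So it is true by Lemma~\ref{lem:least}(b). Hence $M\models G$.

Suppose that some instance of $\NG$ is false. Choose a minimal one, $K=(u\bowtie v)\theta$, coming from the clause $\neg\Gamma\lor u\bowtie v$, with $u\theta\ge_G v\theta$. Let $K'$ be a ground instance of the literal of any conclusion. Then:
\begin{equation}\label{eq:star}
K' \text{ is true if } K'<_G K, \text{ or if } K'\nf=K\nf \text{ and the rule is not Superposition.}\tag{$*$}
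\end{equation}
Indeed, if the conclusion is redundant, then $K'$ follows from $G$ and instances smaller than $K$, all of which are true. Otherwise it is a subsumed conclusion of Superposition, and $K'$ is itself an instance of $\NG$ smaller than $K$.

\medskip\noindent\emph{Step 1: $u\theta>_G v\theta$.}
Otherwise $u\theta=_G v\theta$, and the false literal $K$ is a disequation. Equality Resolution then has a conclusion whose literal has a ground instance $K'$ with $K'\nf=K\nf$. This contradicts~\eqref{eq:star}.

\medskip\noindent\emph{Step 2: $u\theta$ is reducible.}
If $K$ is a disequation, then $u\theta=_M v\theta$ and Lemma~\ref{lem:least}(a) applies. Let $K$ be an equation. If $u\theta\in T$, then $v\theta\in T$ by~\eqref{eq:init}, so $\neg\Gamma\lor K$ is a conclusion of Instantiation, contradicting~\eqref{eq:star}. So $u\theta\notin T$, and (R3) applied to $K\nf$ shows that the class of $u\theta$ is reducible.

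\medskip\noindent\emph{Step 3: a smaller counterexample.}
Take a rule $l\to r$ of $R$ and a position $p$ with $(u\theta)|_p=_G l$.

Suppose that $p$ is at or below an occurrence of a variable $X$ in $u$. Obtain $\theta'$ from $\theta$ by replacing the corresponding subterm of $X\theta$ with $r$. Then $(u\bowtie v)\theta'$ arises from $K$ by one step of $\Rightarrow$ at each occurrence of $X$. It is therefore a false instance of $\NG$ smaller than $K$, which is impossible.

So $s'=u|_p$ is a non-variable subterm of $u$. By (R1) there is an active clause $\neg\Gamma_1\lor s\A t$ in $\NG$ such that, after renaming it apart and extending $\theta$, we have $s\theta=_G l$ and $t\theta=_G r$. Since $s\theta=_G s'\theta$, there are $\sigma\in\CSU(s,s')$ and a ground $\tau$ such that $\sigma\tau$ agrees with $\theta$ modulo $G$ on both clauses. The conditions of Superposition hold: $s\sigma\notin T$ because $s\sigma\tau=_G l\notin T$, while $t\ngeq_G s$ and $v\ngeq_G u$ because $s\theta>_G t\theta$ and $u\theta>_G v\theta$. The literal of the conclusion has the instance $K'=(u[t]_p\bowtie v)\sigma\tau$, whose sides are congruent to $(u\theta)[r]_p$ and $v\theta$. Up to $=_G$, then, $K'$ arises from $K$ by one step of $\Rightarrow$. It is false and smaller than $K$, contradicting~\eqref{eq:star}.

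\medskip
So every instance of $\NG$ is true, and so is its normal form.
\end{proof}

When the guards mention only theory terms, the inactive clauses are satisfied as well.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, if both sides of every guard equation in $\NG$ lie in $T$, then $M\models \NG\cup G_C$.
\end{corollary}

\begin{proof}
We have $M\models G\models G_C$. Every element of $M$ is the value of a ground term, so the active clauses hold by the theorem. An inactive clause has a guard equation that fails in $=_G$, and hence in $M$ by Lemma~\ref{lem:least}(b).
\end{proof}

Condition \eqref{eq:init} was used only in Step~2, but the theorem does depend on it.

\begin{example}\label{ex:order}
Let the signature consist of the constants $b<c<d$, with $G=G_C=\{d\A c\}$ and $\NG=\{X\A Y\}$. Then $T=\{c,d\}$. Instantiation yields only consequences of $G$, and the other rules do not apply, so $\NG$ is saturated. The only nontrivial member of $\Gr$ is $c\A b$. Its larger side is in $T$, so $R$ is empty and $M\not\models c\A b$.
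\end{example}

\section{Related Work and Conclusion}\label{sec:related}

The inference system, the ordering $<_G$, the model $M$ and the theorem are due to Han and Lynch~\cite{HL}, whose proof is the only earlier one we know. Their Lemma~4 already observes that no step of a $G$-proof occurs at or above a non-theory subterm, and concludes that a congruent subterm survives. Our Lemma~\ref{lem:context} comes from the same observation, but it also records the position and the context. Lemma~\ref{lem:descent} is a form of their nontheory monotonicity. Lynch and Miner~\cite{LM} earlier combined saturation with complete instantiation in logic without equality.

The construction of a rewrite system without overlaps, the minimal counterexample, and the treatment of variable positions come from Bachmair and Ganzinger~\cite{BG}. The requirement that rewriting with matching modulo a theory should respect congruence classes goes back to Peterson and Stickel~\cite{PS} and to Jouannaud and Kirchner~\cite{JK}. The step-for-step version that Lemma~\ref{lem:context} provides is what Meseguer~\cite{Meseguer} calls strict coherence. For theories such as associativity and commutativity it is obtained by adding extended rules, and extensions also appear in superposition modulo equations~\cite{Wertz}. Rewriting on normal forms of a background system is studied by March\'e~\cite{Marche}.

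Our contribution is to note that the condition $l\notin T$ gives strict coherence with no extensions, and to derive the completeness of Sup($G$) from that. The argument applies to any rewrite system satisfying (R1)--(R3), however it is chosen. It does not require $G$ to be finite, presented by a convergent system, or represented by constants. Like the original theorem, it concerns a saturated set for a fixed $G$, with one literal per clause besides the guard. We have not treated general clauses, or the question of when saturation terminates.

\end{document}
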